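\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Control Improvisation for DFAs with One Random Integer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fremont, Donz\'e, Seshia, and Wessel that control improvisation for deterministic finite automata has a polynomial-time improvisation scheme. The improviser numbers words so that the admissible ones come first, draws one uniform integer, divides it by a constant, and returns the word with that number. The same rule serves for every feasible instance and also yields the criterion for feasibility. When the language is infinite, an output may be written as $xy^jz$ with $j$ in binary. The original proof needs this convention too, since for some instances all improvisers have exponential expected output length. Separately, we show that the convention can be dropped for exactly those classes of instances in which polynomial expected length is attainable.
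\end{abstract}

\section{Introduction}
\label{sec:intro}

We revisit the \emph{control improvisation} problem of Fremont, Donz\'e, Seshia, and Wessel~\cite{ci15}. The task is to build a random generator of words, called an \emph{improviser}. Its output must always lie in a language $I$, must lie in a sublanguage $A$ of \emph{admissible} words with probability at least $1-\epsilon$, and must not equal any one word with probability more than $\rho$. Such generators are wanted in computer music, fuzz testing, and robotic patrolling. The main theorem of~\cite{ci15} concerns languages given by deterministic finite automata (DFAs). It says that in polynomial time one can decide whether an improviser exists and, if so, construct one with polynomial expected runtime.

The original proof distinguishes five cases according to the sizes of $I$ and $A$, and rests on three lemmas about counting and sampling. The simplest later proof we know is due to Fremont, Donz\'e, and Seshia~\cite{ci17}, who bound the length of words, so that $I$ is finite, and also allow a lower bound on probabilities. Their improviser tosses a biased coin to choose between $A$ and $I\setminus A$, then samples the chosen set uniformly by a weighted random walk. One has to find the right bias, check that an empty set is never chosen, bound the probability of a word in each set, and prove that the walk is uniform.

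Our proof has none of these steps. Write $\rho=p/q$, and let $w_0,w_1,\dots$ be distinct words of $I$ with the admissible ones first. The improviser is
\begin{equation}
\label{eq:rule}
\text{draw $r$ uniformly from $\{0,\dots,q-1\}$ and return $w_{\floor{r/p}}$.}
\end{equation}
It is verified by counting values of $r$, whether the languages are empty, finite, or infinite. What remains is the deterministic task of computing $w_i$ from $i$, which takes one elementary lemma.

The ingredients have a history. Giving the largest permitted probability to the best words first is the greedy construction of Gittis, Vin, and Fremont~\cite{lqci}, who implement it by choosing a class of words and sampling that class uniformly. Taking the admissible words first in a canonical order is also a step in the reactive construction of Fremont and Seshia~\cite[Lemma~4.2]{rci}, which samples by a weighted walk. Computing an object from its number is called \emph{unranking}~\cite{nw}; for formal languages see~\cite{gs,lr}. Turning a uniform number into a nonuniform sample is the inversion method~\cite{devroye}, which Lorenz and Ponty~\cite{lp} combine with unranking for weighted grammars. The counting recurrence we use is classical~\cite{hc}, and it appears in~\cite{ci15} together with the idea of pumping a cycle. Our observation is that the greedy distribution is the law of an integer quotient, so that unranking replaces both the samplers and the analysis of how to mix them.

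The paper contains:
\begin{itemize}
\item an example showing that the theorem of~\cite{ci15} needs a convention for writing long outputs when $I$ is infinite (Sec.~\ref{sec:prelim});
\item a proof of the feasibility criterion from rule~\eqref{eq:rule} (Sec.~\ref{sec:existence});
\item a proof of the DFA theorem under that convention, which is not used when $I$ is finite (Sec.~\ref{sec:dfa});
\item a characterization of the classes of DFA instances for which the convention can be dropped (Sec.~\ref{sec:full}).
\end{itemize}
The new proof consists of Theorem~\ref{thm:feasibility}, Lemma~\ref{lem:number}, and Theorem~\ref{thm:main}, and relies on no cited result. The last item is a supplement, proved in the Appendix.

\section{Background and Problem Definition}
\label{sec:prelim}

We recall the definitions of~\cite{ci15}, specialized to DFAs, and then settle how outputs are written.

\subsection{Problem Definition}

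DFAs are given by complete transition tables over a finite ordered alphabet $\Sigma$. Sizes of languages lie in $\N\cup\{\infty\}$, and indices are nonnegative integers.

\begin{definition}
A \emph{DFA instance} is a tuple $\C=(\mathcal I,\mathcal D,\epsilon,\rho)$ of two DFAs and two rationals $\epsilon\in[0,1]$ and $\rho\in(0,1]$. Its size $|\C|$ is its bit length, with numerators and denominators in binary. The words of $I=L(\mathcal I)$ are the \emph{improvisations}, and those of $A=I\cap L(\mathcal D)$ are \emph{admissible}. We put $B=I\setminus A$.
\end{definition}

\begin{definition}
An \emph{improvising distribution} is a probability distribution on $I$ giving probability at most $\rho$ to each word and at least $1-\epsilon$ to $A$. The instance is \emph{feasible} if one exists. An \emph{improviser} is an algorithm that samples from one in finite expected time, using fair coins.
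\end{definition}

\begin{definition}
A \emph{polynomial-time improvisation scheme} for a class of instances is a polynomial-time algorithm that maps each infeasible $\C$ in the class to $\bot$, and each feasible $\C$ to an improviser whose expected runtime is bounded by a fixed polynomial in $|\C|$.
\end{definition}

\paragraph{Running Example.}
Let $I=0^*1$, and let $\mathcal D$ accept the words containing at most one $0$. Then $A=\{01,1\}$ and $B=\{001,0001,\dots\}$. We take $\epsilon=1/2$ and $\rho=2/7$.

\subsection{Writing the Output}
\label{sec:output}

If every letter of the output must be printed, the class of all DFA instances has no polynomial-time improvisation scheme. To see this, take $I=A=0^*$, $\epsilon=0$, and $\rho=2^{-k}$ with $k\ge1$. This instance is feasible and has size $O(k)$. Only $2^{k-1}$ improvisations have length less than $2^{k-1}$, and together they can receive probability at most $1/2$. Hence every improviser has expected output length at least $2^{k-2}$.

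The construction in~\cite[Sec.~4]{ci15} meets this obstacle when it samples an infinite language. It outputs a word $xy^jz$, where $j$ can be about $1/\rho$, and is charged time polynomial in $\log(1/\rho)$. That accounting is correct if the word may be returned in \emph{abbreviated form}, as the tuple $(x,y,j,z)$ with $j$ in binary. We therefore allow abbreviated outputs, except in Sec.~\ref{sec:full} and the Appendix.

\section{Existence of Improvisers}
\label{sec:existence}

Call a sequence $(w_i)_{i<|I|}$ of distinct improvisations a \emph{lineup} if $w_i\in A$ for all $i<|A|$. One always exists: list $A$ and then, if $A$ is finite, list $B$. An infinite lineup is not required to contain every improvisation. The equivalence of (a) and (b) below is the feasibility criterion of~\cite[Theorem~3.1]{ci15}.

\begin{theorem}
\label{thm:feasibility}
Let $\rho=p/q$ with $p,q$ positive integers, and fix any lineup. The following are equivalent:
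\begin{enumerate}[\quad(a)]
\item $\C$ is feasible.
\item $\rho|I|\ge1$ and $\rho|A|\ge1-\epsilon$.
\item Rule~\eqref{eq:rule} defines an improvising distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)$\Rightarrow$(b):} Sum the bound $\rho$ over the words of $I$, and over those of $A$.

\textbf{(b)$\Rightarrow$(c):} The index $i=\floor{r/p}$ satisfies $i<q/p\le|I|$, so $w_i$ is defined. Each index comes from at most $p$ of the $q$ values of $r$, so each word has probability at most $\rho$. The output is admissible whenever $r<p|A|$, which has probability $\min(1,\rho|A|)\ge1-\epsilon$.

\textbf{(c)$\Rightarrow$(a):} By definition.
\end{proof}

\paragraph{Running Example.}
With the lineup $01,1,001,0001,\dots$ and $p/q=2/7$, the rule is
\[
\begin{array}{c|ccccccc}
r&0&1&2&3&4&5&6\\\hline
w_{\floor{r/2}}&01&01&1&1&001&001&0001
\end{array}
\]
No word fills more than two of the seven columns, and admissible words fill four.

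\section{Finite-Memory Admissibility Predicates}
\label{sec:dfa}

So far we have not used the automata. They serve only to make a lineup easy to compute, through the following standard fact.

\begin{lemma}
\label{lem:number}
Given a DFA $\mathcal M$ with language $L$, we can compute $|L|$ in polynomial time. Moreover, there are distinct words $f(i)\in L$, for $i<|L|$, such that $f(i)$ can be computed in polynomial time from $\mathcal M$ and $i$ in binary. It is written in full if $L$ is finite, and abbreviated as $xy^iz$ otherwise.
\end{lemma}

\begin{proof}
Let $\mathcal M$ have $n$ states. Delete those that lie on no path from the initial state to an accepting state; if nothing is left, $|L|=0$. If a cycle is left, graph search finds words $x,y,z$ of length at most $n$, with $y$ nonempty, leading to the cycle, around it, and on to acceptance. Then $|L|=\infty$ and we take $f(i)=xy^iz$.

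Otherwise, list the words accepted from a state $s$ in blocks. First comes the empty word, if $s$ is accepting. Then, for each transition $s\xrightarrow{a}t$ in alphabetical order, comes the list of $t$ with $a$ prefixed to every entry. By determinism no word is repeated. The lengths of the lists satisfy
\[
c(s)=[s\text{ is accepting}]+\sum_{s\xrightarrow{a}t}c(t)
\]
and are at most $(|\Sigma|+1)^n$, so we can compute them in polynomial time in reverse topological order. The list of the initial state has length $|L|$; let $f(i)$ be its entry number $i$. To find it, skip blocks, subtracting their lengths from $i$, until $i$ falls inside a block. If that block is the empty word, stop. If it belongs to $s\xrightarrow{a}t$, print $a$ and continue from $t$. This visits at most $n$ states.
\end{proof}

We can now prove the main theorem of~\cite{ci15}.

\begin{theorem}
\label{thm:main}
With abbreviated outputs allowed, the class of all DFA instances has a polynomial-time improvisation scheme. Its improvisers abbreviate only when $I$ is infinite, and only with exponents less than $1/\rho$.
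\end{theorem}

\begin{proof}
The product of $\mathcal I$ and $\mathcal D$ recognizes $A$ or $B$, depending on which states we declare accepting. Lemma~\ref{lem:number} gives $|A|$, $|B|$, and maps $f_A,f_B$. Test condition (b) of Theorem~\ref{thm:feasibility} using $|I|=|A|+|B|$, and return $\bot$ if it fails. Otherwise return rule~\eqref{eq:rule} for the lineup
\[
w_i=\begin{cases}f_A(i)&\text{if }i<|A|,\\ f_B(i-|A|)&\text{if }|A|\le i<|I|.\end{cases}
\]
This is correct by Theorem~\ref{thm:feasibility}. To draw $r$, toss $\lceil\log_2q\rceil$ coins until they spell a number below $q$, which takes fewer than two attempts on average. The index $i=\floor{r/p}$ is less than $1/\rho$, so Lemma~\ref{lem:number} produces $w_i$ in the stated form in time polynomial in $|\C|$.
\end{proof}

In particular, outputs can be printed in full in polynomial expected time when $I$ is finite, or when $1/\rho$ is polynomially bounded.

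\paragraph{Running Example.}
After the deletions, the automaton for $A$ is acyclic and has the list $01,1$. The automaton for $B$ has a cycle, and we may take $x=00$, $y=0$, $z=1$. This gives the lineup used above. If $r=6$, then $i=3$ and the output is $f_B(1)=0001$.

\begin{remark}
\label{rem:lambda}
One more division gives the DFA theorem of~\cite{ci17}, where there are length bounds in unary and each improvisation must have probability at least $\lambda$. Build the length bounds into $\mathcal I$ with a counter, so that $I$ is finite. Feasibility requires $\lambda|I|\le1\le\rho|I|$, so assume this, and write $\lambda=h/q$ and $\rho=p/q$. Use the index
\[
i=\floor{r/h}\quad\text{if }r<h|I|,\qquad\qquad i=\floor{\frac{r-h|I|}{p-h}}\quad\text{otherwise.}
\]
Since $r<q\le p|I|$, a branch with divisor zero is never taken, and $i<|I|$. Each index comes from $h$ values of $r$ in the first branch and at most $p-h$ in the second. The probability of $A$ is
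\[
\lambda|A|+\min\bigl(1-\lambda|I|,\,(\rho-\lambda)|A|\bigr)=\min\bigl(1-\lambda|B|,\,\rho|A|\bigr).
\]
No distribution on $I$ with values in $[\lambda,\rho]$ gives $A$ more. So we have an improviser if this number is at least $1-\epsilon$, and the instance is infeasible if not.
\end{remark}

\section{Unabbreviated Outputs}
\label{sec:full}

Suppose now that every letter must be printed. For a feasible $\C$, let $\Lambda(\C)$ be the infimum of the expected word length over all improvising distributions. This is a lower bound on the expected runtime of any improviser, and by Sec.~\ref{sec:output} it can be exponential. It turns out to be the only obstacle.

\begin{theorem}
\label{thm:full}
There are a polynomial $P$ and a polynomial-time algorithm that maps each infeasible DFA instance to $\bot$, and each feasible one $\C$ to an improviser printing its output in full in expected time at most $P(|\C|)\,(1+\Lambda(\C))$.
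\end{theorem}

The improviser again assigns at most $p$ of $q$ equally likely outcomes to each word, but now serves the words in order of length. The proof is in the Appendix. Combining the upper and lower bounds, we obtain:

\begin{corollary}
\label{cor:full}
A class of DFA instances has a polynomial-time improvisation scheme with unabbreviated outputs if and only if $\Lambda(\C)$ is bounded by a polynomial in $|\C|$ on its feasible members.
\end{corollary}

\section{Conclusion}

We derived both the feasibility criterion and the DFA improvisation scheme from one rule: divide a uniform integer by a constant and return the word with that number. For infinite languages the polynomial bound requires abbreviated outputs in general, and Corollary~\ref{cor:full} says exactly when it does not. The automata were used only to count and number $A$ and $B$, so the proof of Theorem~\ref{thm:main} applies to any representation in which both can be done in polynomial time. It would be interesting to know whether reactive improvisation~\cite{rci}, where an adversary supplies some of the letters, has an equally short treatment.

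\appendix

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Decide feasibility as in Theorem~\ref{thm:main}, and suppose $\C$ is feasible. Write $\rho=p/q$ and $1-\epsilon=k/q$, taking for $q$ the product of the two denominators. For a language $X$, let $X^{\le\ell}$ be the set of its words of length at most $\ell$. Let $X_\ell$ be the lexicographic list of its words of length exactly $\ell$, cut off after $q$ entries.

\emph{The improviser.} Set out $q$ places in two rows, of sizes $k$ and $q-k$. At stage $\ell=0,1,2,\dots$, issue $p$ consecutive tickets to each word of $A_\ell$ and then to each word of $B_\ell$. Handle the tickets in order. A ticket of an admissible word takes the next free place in the first row, if there is one. Any ticket not so placed takes the next free place in the second row, or is discarded if that row is full. The improviser picks one of the $q$ places uniformly, runs the stages until that place is filled, and returns the owner of its ticket.

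\emph{Correctness.} Suppose that by the end of stage $\ell$ we have issued $v$ tickets, $u$ of them to admissible words. The first row then holds $m=\min(k,u)$ tickets and the second holds $\min(q-k,\,v-m)$, for a total of $\min(q,\,q-k+u,\,v)$. Now $u=p|A^{\le\ell}|$ unless a list of admissible words was cut off, in which case both numbers are at least $q$. Likewise $v$ and $p|I^{\le\ell}|$ are equal or both at least $q$. So the fraction of places filled is
\[
F(\ell)=\min\bigl(1,\ \epsilon+\rho|A^{\le\ell}|,\ \rho|I^{\le\ell}|\bigr).
\]
By Theorem~\ref{thm:feasibility}(b), $F(\ell)=1$ for large $\ell$, so every place is eventually filled. Each word owns at most $p$ places, and admissible words own at least $k$. The output distribution is therefore improvising.

\emph{Length.} Our output $w$ satisfies $\Pr[|w|\le\ell]=F(\ell)$. Every improvising distribution satisfies $\Pr[|w|\le\ell]\le F(\ell)$, since it gives at most $\rho$ to each word and at most $\epsilon$ to $B$. As the expected length is $\sum_{\ell\ge0}\Pr[|w|>\ell]$, ours is the least possible, namely $\Lambda(\C)$.

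\emph{Runtime.} In each of the DFAs for $A$ and $B$, let $c_\ell(s)$ be the number of words of length $\ell$ accepted from $s$, capped at $q$. Then
\[
c_0(s)=[s\text{ is accepting}],\qquad c_{\ell+1}(s)=\min\Bigl(q,\ \sum_{s\xrightarrow{a}t}c_\ell(t)\Bigr).
\]
At stage $\ell$ we compute the two tables $c_\ell$ and push them on a stack. Their values at the initial states are $|A_\ell|$ and $|B_\ell|$. The tickets placed in one stage form at most three consecutive runs: from $A_\ell$ into either row, and from $B_\ell$ into the second. So it suffices to record how many places of each row are filled. A constant number of arithmetic operations updates these two numbers and tells us whether the chosen place has been filled, and if so by which ticket of which list. Each stage thus takes time polynomial in $|\C|$, independently of $\ell$.

If the place receives ticket number $j$ of the list $X_\ell$, its owner is entry $i=\floor{j/p}<q$ of that list. We print this word by skipping blocks as in Lemma~\ref{lem:number}, reading the block lengths from $c_{\ell-1},\dots,c_0$ in turn. The cap does no harm: the index stays below $q$, so a block of length at least $q$ is never skipped, whether its true or its capped length is used. The time for an output $w$, apart from picking the place, is therefore at most $1+|w|$ times a fixed polynomial in $|\C|$. The place is picked in polynomial expected time as in Theorem~\ref{thm:main}. Taking expectations completes the proof.
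\end{proof}

\end{document}
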